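# The price of a small time step in tropical Kraus schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tropical Kraus scheme of Gaubert and Stott approximates the value function of a switched linear quadratic problem by a maximum of quadratic forms, one for each state of a deterministic automaton. We determine the worst-case number of forms needed to keep a fixed small error as the time step $\tau$ tends to zero, for problems with $m\ge2$ modes satisfying McEneaney's stability assumption. On a nonempty open set of problems, in any dimension $n$ with $n(n-1)/2\ge m$, every automaton and every selection of minimal upper bounds requires $\Omega(\tau^{-m})$ forms. Conversely, automata that count letters always give accurate fixed points of the multivalued scheme with $O(\tau^{-m})$ forms, with a constant that depends on the accuracy but not on $n$. De Bruijn automata require $m^{\Theta(1/\tau)}$ forms unless the value function is quadratic. For the minimum-trace selection, we obtain accurate fixed points with $O(\tau^{-2})$ forms when $m=2$, and quasi-polynomially many for any $m$, with constants depending on $n$.

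## 1. INTRODUCTION

### 1.1. Max-plus methods and time discretization

McEneaney [2] proposed to solve switched linear quadratic problems by propagating quadratic forms along Riccati flows, with switches allowed at multiples of a time step $\tau$. Error estimates were given by McEneaney and Kluberg [3] and by Qu [4]. The number of forms grows exponentially with the number of steps, and pruning them calls for semidefinite programming [5].

Gaubert and Stott [1] dispense with pruning. Following the path-complete method of Ahmadi et al. [6], they fix an automaton in advance. Forms that reach the same state are merged into a minimal upper bound for the Löwner order. The scheme is fast, but its authors report that small time steps limit its precision. In one of their experiments, halving $\tau$ increases the residual even though six times as many forms are used. They suggest adapting the selection of minimal upper bounds as a remedy.

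The related estimates known to us concern the dependence on the accuracy or on the system. They include lower bounds for max-plus approximation [5] and for the complexity of Lyapunov functions [7], and the convergence of De Bruijn hierarchies for discrete-time value functions [8]. Here the problem and the accuracy are fixed, and only $\tau$ varies.

### 1.2. Contribution

Under McEneaney's assumption, recalled as (H) below, we show that the worst-case number of forms is of order exactly $\tau^{-m}$.

The lower bound (Theorem 2 and Corollary 1) holds on an open set of problems whenever $2\le m\le n(n-1)/2$, for errors below a threshold independent of $\tau$. It applies to all deterministic automata and all selections, adaptive or not. It also applies if the selections are replaced by semidefinite programming. With $m=n(n-1)/2$ modes, the scheme can therefore need $\tau^{-n(n-1)/2}$ forms. For $n\ge4$, this exceeds the size of a grid of mesh $\tau$.

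The matching upper bound (Theorem 3) uses new automata and a suitable selection, and its constant is independent of the dimension. It is an exponential improvement on the De Bruijn automata considered in [1] (Theorem 1). For the minimum-trace selection, we attain the optimal order when $m=2$ and a quasi-polynomial size otherwise (Theorem 4). These results assert the existence of accurate fixed points. We do not prove convergence of the iteration of [1].

Gaubert and Stott also asked for a selection that preserves an order interval and is Lipschitz in Thompson's metric. A short argument shows that none exists when $n\ge2$ (Proposition 1).

The idea of the lower bound is that an accurate automaton has to count how often each mode is used. An analogous phenomenon is known for streaming algorithms: Wang [9] proved that deterministic approximate counting of several letters needs essentially as much memory as exact counting. We give a direct proof of the variant needed here. The upper bounds rest on the classical averaging of fast switching and on the contraction of Riccati flows, which was exploited in [4] in Thompson's metric.

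Section 2 describes the scheme. Section 3 contains the lower bounds, and Section 4 the constructions.

## 2. SWITCHED LINEAR QUADRATIC PROBLEMS

### 2.1. The value function

Let $\Sigma=\{1,\dots,m\}$ with $m\ge2$. Dropping the factor $1/2$ used in [1], we consider
$$V(x)=\sup_{t,\mu,u}\int_0^t \big(\xi^\top D^{\mu(s)}\xi-\gamma^2|u|^2\big)\,ds,\qquad \dot\xi=A^{\mu(s)}\xi+B^{\mu(s)}u,\quad \xi(0)=x\in\mathbb R^n .$$
Here $\mu$ is a measurable signal with values in $\Sigma$, the control $u$ is square integrable, and $D^\sigma\succeq0$. Put $Q^\sigma=\gamma^{-2}B^\sigma(B^\sigma)^\top$, and let $\|\cdot\|$ be the operator norm. Throughout, we make the stability assumption of [2]: for some positive constants and all $\sigma$,
$$A^\sigma+(A^\sigma)^\top\preceq-2c_AI,\quad \|A^\sigma\|\le \bar c_A,\quad D^\sigma\preceq c_DI,\quad Q^\sigma\preceq c_QI,\quad c_Qc_D<c_A^2. \tag{H}$$

Define
$$F^\sigma(P)=(A^\sigma)^\top P+PA^\sigma+PQ^\sigma P+D^\sigma .$$
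For a signal $\mu$ of finite duration, let $R_\mu$ be the flow of $\dot P=F^{\mu(s)}(P)$. Let $\mathcal R$ be the set of all matrices $R_\mu(0)$. Maximizing over $u$ by completion of squares, and reversing time, gives the standard formula
$$V(x)=\sup_{P\in\mathcal R}x^\top Px .$$

Set $\lambda=c_D/c_A$ and $\alpha=2(c_A-c_Q\lambda)>0$. The polynomial $c_Qs^2-2c_As+c_D$ is negative at $\lambda$. Let $\lambda_0\in(0,\lambda)$ be its smaller root. We write $\mathcal I=\{P:0\preceq P\preceq\lambda I\}$. We fix $K\ge1$, depending only on the constants in (H), which bounds the norms and the Lipschitz constants of the $F^\sigma$ on $\mathcal I$.

**Lemma 1.** *The flows preserve the Löwner order. They leave $\mathcal I$ invariant, and $0\preceq P\preceq\lambda_0I$ for all $P\in\mathcal R$. If $\mu$ has duration $t$ and spends time $t_\sigma$ in mode $\sigma$, then for $P,P'\in\mathcal I$,*
$$\|R_\mu(P)-R_\mu(P')\|\le e^{-\alpha t}\|P-P'\|, \tag{1}$$
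$$\Big\|R_\mu(P)-P-\sum_\sigma t_\sigma F^\sigma(P)\Big\|\le K^2t^2/2. \tag{2}$$

*Proof.* With $G=A^\sigma+Q^\sigma(P+P')/2$, we have
$$F^\sigma(P)-F^\sigma(P')=G^\top(P-P')+(P-P')G. \tag{3}$$
The difference of two solutions thus has the form $U^\top\Delta U$, where $\Delta$ is the initial difference and $\dot U=UG$, $U(0)=I$. Hence the order is preserved.

Let $\lambda_0\le s\le\lambda$. By (3), the matrices $P(t)$ and $sI-P(t)$ solve linear equations of the same kind, with source terms $F^\sigma(0)\succeq0$ and $-F^\sigma(sI)\succeq0$. So the condition $0\preceq P\preceq sI$ is preserved.

On $\mathcal I$ we have $G+G^\top\preceq-\alpha I$, so $\|U\|^2\le e^{-\alpha t}$, which gives (1). Integrating $\|F^\sigma(P(r))-F^\sigma(P(0))\|\le K^2r$ gives (2). ∎

By (2), two signals of the same duration $t$ satisfy
$$\|R_\mu(P)-R_{\mu'}(P)\|\le K^2t^2+K\sum_\sigma|t_\sigma-t'_\sigma|,\qquad P\in\mathcal I. \tag{4}$$

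### 2.2. The tropical scheme

Fix $0<\tau\le1$, and let $R_\sigma$ be the flow of mode $\sigma$ for time $\tau$. For a word $w=\sigma_1\cdots\sigma_r$, put $R_w=R_{\sigma_r}\circ\dots\circ R_{\sigma_1}$. Let $k(w)\in\mathbb N^m$ be the vector of letter counts of $w$, and let $\delta_1,\dots,\delta_m$ be the canonical basis of $\mathbb R^m$.

An *automaton* is a finite set $\mathcal W$ with a transition map $(i,\sigma)\mapsto i\cdot\sigma$ under which every state has a predecessor. As in [1], the multivalued map $M_\tau$ acts on families $X=(X_i)_{i\in\mathcal W}$ of positive semidefinite matrices. Its $j$th component is the set of minimal upper bounds of
$$\{R_\sigma(X_i): i\cdot\sigma=j\}.$$
A *fixed point* satisfies $X\in M_\tau(X)$. Every fixed point is a *supersolution*, meaning that $X_i\succeq0$ and $X_{i\cdot\sigma}\succeq R_\sigma(X_i)$ for all $i,\sigma$.

We put $V_X(x)=\max_i x^\top X_ix$. We call $X$ *$\varepsilon$-accurate* if $|V_X(x)-V(x)|\le\varepsilon|x|^2$ for all $x$. Note that if $V_X\le V+(\lambda-\lambda_0)|x|^2$, then every $X_i$ lies in $\mathcal I$.

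The first part of the next lemma is a discretization estimate of the kind proved in [3, 4].

**Lemma 2.** *There is a constant $C_0$, depending only on $m$ and the constants in (H), such that every supersolution $X$ has the following properties.*

1. *For each $P\in\mathcal R$, some state $i$ satisfies $X_i\succeq P-C_0\sqrt\tau\,I$. In particular, $V_X\ge V-C_0\sqrt\tau\,|x|^2$.*
2. *If all $X_i$ lie in $\mathcal I$, then $M_\tau$ has a fixed point $X'$ with $X'_i\preceq X_i$ for all $i$.*

*Proof.* Write $P=R_\mu(0)$, and cut $\mu$ into blocks of duration $h=\tau\lceil\tau^{-1/2}\rceil$. Discard the last, incomplete block. Replace every other block by a word of the same duration whose occupation times differ from those of the block by at most $\tau$ each. By (1) and (4), the resulting word $w$ satisfies
$$\|R_w(0)-P\|\le Kh+\frac{K^2h^2+mK\tau}{1-e^{-\alpha h}}\le C_0\sqrt\tau .$$
Order preservation gives $X_{j\cdot w}\succeq R_w(0)$ for any state $j$. This proves the first assertion.

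For the second, let $X'$ minimize $\sum_i\operatorname{tr}X'_i$ over the compact set of supersolutions below $X$. Suppose that some $X'_j$ is not a minimal upper bound of $\{R_\sigma(X'_i):i\cdot\sigma=j\}$, and replace it by a smaller upper bound. The flows preserve the order, so the new family is a supersolution. Its total trace is smaller, a contradiction. ∎

## 3. LOWER BOUNDS

### 3.1. De Bruijn automata

The De Bruijn automaton of order $d$ has the $m^d$ words of length $d$ as states, with transitions $(\sigma_1\cdots\sigma_d)\cdot\sigma=\sigma_2\cdots\sigma_d\sigma$. Let
$$\kappa=\min_{P}\max_{|x|=1}|V(x)-x^\top Px|,$$
which is positive unless $V$ is a quadratic form.

**Theorem 1.** *Assume (H), and let $C_0\sqrt\tau\le\varepsilon<\min(\kappa,\lambda-\lambda_0)$. The least order $d$ for which $M_\tau$ has an $\varepsilon$-accurate fixed point on the De Bruijn automaton satisfies*
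$$\frac{\kappa-\varepsilon}{K\tau}\le d\le\Big\lceil\frac{\log(\lambda/\varepsilon)}{\alpha\tau}\Big\rceil .$$

*Proof.* Let $X$ be such a fixed point. Any state $j$ is reached from any state $i$ by a word $w$ of length $d$, so
$$X_j\succeq R_w(X_i)\succeq X_i-Kd\tau I .$$
On the unit sphere, $V_X$ is therefore within $Kd\tau$ of a single form. Hence $\kappa\le\varepsilon+Kd\tau$.

Conversely, $X_w=R_w(\lambda I)$ defines a supersolution, because $R_\sigma(\lambda I)\preceq\lambda I$. By (1), $X_w\preceq R_w(0)+\lambda e^{-\alpha d\tau}I$. We conclude with Lemma 2. ∎

### 3.2. Automata that count approximately

Arbitrary automata need not have a small diameter. For them we use the following combinatorial estimate.

**Lemma 3.** *Let $z:\mathcal W\to\mathbb R^m$ vanish at a state $i_0$, and let $L\ge1$. Suppose that for every word $\sigma_0\cdots\sigma_{L-1}$, the states $i_{t+1}=i_t\cdot\sigma_t$ satisfy*
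$$\sum_{t<L}\eta_t\le\frac{L}{8m},\qquad\text{where }\ \eta_t=\|z(i_{t+1})-z(i_t)-\delta_{\sigma_t}\|_1 .$$
*Then*
$$|\mathcal W|\ge\frac L4\Big(\frac{L}{8m(2m+3)}\Big)^{m-1}.$$

*Proof.* Let $\pi$ be the orthogonal projection onto the hyperplane $H$ of vectors with zero sum. Fix a target $y\in H$ with $|y|\le L/(8m)$. We construct a word that steers the automaton towards $y$: put $x_t=\pi z(i_t)-y$, and let $\sigma_t$ be the index of a smallest coordinate of $x_t$.

If this coordinate is $-s$, the coordinates of $x_t+s\mathbf 1$ are nonnegative and sum to $ms$. Thus $r:=|x_t|\le|x_t+s\mathbf 1|\le ms$. It follows that
$$|x_t+\pi\delta_{\sigma_t}|^2\le r^2-\frac{2r}{m}+1\le\max\Big(m,\ r-\frac1{2m}\Big)^2,$$
the last inequality being checked separately for $r\le m$ and $r\ge m$.

Set $g_t=\max(m,|x_t|)$. We always have $g_{t+1}\le g_t+\eta_t$. When $|x_t|>m+1$, we have $g_{t+1}\le g_t+\eta_t-1/(2m)$. Since $g_0-g_L\le|y|$, the number of times $t<L$ with $|x_t|>m+1$ is at most
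$$2m\Big(|y|+\sum_t\eta_t\Big)\le L/2 .$$

We next control repeated states. If $i_t=i_{t'}$ with $t<t'$, then summing all coordinates of the increments of $z$ gives $\sum_{t\le s<t'}\eta_s\ge t'-t$. The union of all such intervals $[t,t')$ has a subcover of multiplicity at most two. It therefore contains at most $2\sum_t\eta_t\le L/4$ integers. The states visited at times outside this union are distinct.

Consequently, at least $L/4$ distinct states satisfy $|\pi z(i)-y|\le m+1$. Now let $y$ range over a maximal $(2m+3)$-separated subset of the ball of radius $L/(8m)$ in $H$. The corresponding sets of states are disjoint. By a comparison of volumes, there are at least $\big(L/(8m(2m+3))\big)^{m-1}$ targets. ∎

### 3.3. Problems that force the automaton to count

Let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$. We call a matrix $P_*$ in the closure of $\mathcal R$ a *tie point* if

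- $V(e_r)=e_r^\top P_*e_r$ for $r=1,\dots,n$;
- the matrices $F^1(P_*),\dots,F^m(P_*)$ have zero trace and are linearly independent.

Near such a point, accuracy caps the trace and no mode lowers it at first order. The scheme then has almost no room to round forms upwards.

**Theorem 2.** *Consider a problem that satisfies (H) and has a tie point. There are $\varepsilon_0,\tau_0,c>0$ with the following property. Take any problem whose matrices $A^\sigma,Q^\sigma,D^\sigma$ are within $\varepsilon_0$ of the given ones, and let $\widetilde V$ be its value function. For $\tau\le\tau_0$, any automaton carrying a supersolution $X$ of this problem with $V_X\le\widetilde V+\varepsilon_0|x|^2$ has at least $c\,\tau^{-m}$ states.*

*Proof.* After loosening the constants in (H), we may assume that they hold for all nearby problems. Tildes refer to the nearby problem. We take $\varepsilon_0=h^2$ and $\tau_0=h^4$, where $h>0$ will be chosen small. Implied constants depend only on the original problem.

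All $X_i$ lie in $\mathcal I$, and $\|\widetilde F^\sigma-F^\sigma\|=O(h^2)$ on $\mathcal I$. By (3), $\widetilde R_\mu(0)-R_\mu(0)$ solves a linear equation that contracts at rate $\alpha$ and has a source term $O(h^2)$. This difference is therefore $O(h^2)$, uniformly in $\mu$. Evaluating the accuracy condition at $e_1,\dots,e_n$ gives
$$\operatorname{tr}X_i\le\operatorname{tr}P_*+O(h^2)\qquad\text{for every state } i. \tag{5}$$
By Lemma 2, some state $i_0$ satisfies $X_{i_0}\succeq P_*-O(h^2)I$. The norm of a positive semidefinite matrix is at most its trace, so (5) yields
$$\|X_{i_0}-P_*\|=O(h^2). \tag{6}$$

Let $L=\lfloor h/\tau\rfloor$, and read any word of length $L$ from $i_0$. Write
$$Y_t=X_{i_t},\qquad N_t=Y_{t+1}-\widetilde R_{\sigma_t}(Y_t)\succeq0,\qquad \nu=\sum_{t<L}\operatorname{tr}N_t .$$
Since $\|Y_{t+1}-Y_t\|\le K\tau+\operatorname{tr}N_t$, we have $\|Y_t-P_*\|\le\nu+O(h)$. By (2),
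$$Y_{t+1}-Y_t=\tau F^{\sigma_t}(P_*)+N_t+O\big(\tau(\nu+h)\big). \tag{7}$$
Take traces in (7) and sum over $t$. The matrices $F^\sigma(P_*)$ have zero trace, so (5) and (6) give
$$\nu\le O(h^2)+O\big(h(\nu+h)\big).$$
For small $h$ this implies $\nu=O(h^2)$. Returning to (7),
$$\sum_{t<L}\|Y_{t+1}-Y_t-\tau F^{\sigma_t}(P_*)\|=O(h^2).$$

By linear independence, there is a linear map $\Lambda$ with values in $\mathbb R^m$ such that $\Lambda F^\sigma(P_*)=\delta_\sigma$ for all $\sigma$. Put $z(i)=\tau^{-1}\Lambda(X_i-X_{i_0})$. The total error in Lemma 3 is $O(h^2/\tau)=O(h)L$, uniformly over all words. We fix $h$ so small that this is at most $L/(8m)$. The lemma then gives the result, since $L\ge h/(2\tau)$. ∎

**Corollary 1.** *Let $2\le m\le n(n-1)/2$. There are $\varepsilon_0,c>0$ and a nonempty open set of problems satisfying (H), with $m$ modes in dimension $n$, such that for all small $\tau$ every $\varepsilon_0$-accurate fixed point of $M_\tau$ has at least $c\,\tau^{-m}$ components.*

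*Proof.* It suffices to exhibit a tie point for a problem with positive definite matrices $D^\sigma$. Choose distinct matrices $E_1,\dots,E_m$ of the form $e_re_s^\top+e_se_r^\top$ with $r<s$, where $E_1$ corresponds to $(1,2)$ and $E_2$ to $(1,3)$. Let $S=\operatorname{diag}(1,1,3,1,\dots,1)$. Take $A^\sigma=-S/2$ and $B^\sigma=0$ for all $\sigma$, and
$$D^1=S,\qquad D^2=S+\tfrac14E_1+\tfrac12E_2,\qquad D^\sigma=S+\tfrac14E_\sigma\quad(\sigma\ge3).$$
These matrices are strictly diagonally dominant, hence positive definite. Assumption (H) holds with $c_Q$ small.

The Riccati equation is linear and acts entrywise:
$$\dot P_{rs}=D^\sigma_{rs}-\tfrac12(S_{rr}+S_{ss})P_{rs}.$$
Starting from $0$, every signal gives $P_{rr}(t)=1-e^{-S_{rr}t}$. Thus $V(e_r)=1$.

Mode 1 drives $0$ to $I$, so $I$ lies in the closure of $\mathcal R$. Running mode 2 from $I$ for time $\log2$ gives another point of this closure,
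$$P_*=I+\tfrac18E_1+\tfrac3{16}E_2 .$$
At this point,
$$F^1(P_*)=-\tfrac18E_1-\tfrac38E_2,\qquad F^2(P_*)=\tfrac18E_1+\tfrac18E_2,$$
and $F^\sigma(P_*)=F^1(P_*)+\frac14E_\sigma$ for $\sigma\ge3$. These matrices have zero trace and are linearly independent. ∎

## 4. COUNTING AUTOMATA

### 4.1. Definition

We divide time into blocks of $L$ letters, of small duration $h=L\tau$. The automaton counts letters exactly within the current block. It keeps only rounded counts for a bounded number of earlier blocks.

The *type* of a word $w$ of length $L$ is $\lfloor k(w)/(Lh)\rfloor$, rounded coordinatewise. Let $\Gamma$ be the set of types that occur, so that $|\Gamma|\le(1+1/h)^m$. Choose one word of each type $\omega$, and denote its flow by $R_\omega$. By (4), every word $w$ of type $\omega$ satisfies
$$\|R_w(P)-R_\omega(P)\|\le(K^2+mK)h^2,\qquad P\in\mathcal I. \tag{8}$$

For a sequence of types $v$, define $R_v$ by composition, and put $P_v=R_v(0)\in\mathcal R$. Let $J$ be the least positive integer with $\lambda e^{-\alpha Jh}\le h^2$. By (1),
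$$\|R_v(P)-P_v\|\le h^2\qquad\text{for } v\in\Gamma^J,\ P\in\mathcal I. \tag{9}$$

The states of the *counting automaton* are the pairs $(v,k)$. Here $v$ is a sequence of types with $J\le|v|<2J$, and $k\in\mathbb N^m$ has coordinate sum $|k|<L$. Reading $\sigma$ replaces $k$ by $k+\delta_\sigma$. If the sum reaches $L$, the corresponding type is appended to $v$ and $k$ is reset to $0$. If $v$ then has length $2J$, its first $J$ entries are deleted.

Every state has a predecessor, and there are at most $J|\Gamma|^{2J}L^m$ states. This is $O(\tau^{-m})$ when $h$ stays between two positive constants.

### 4.2. Fixed points of optimal size

**Theorem 3.** *Assume (H) and let $\varepsilon>0$. For all $\tau\le\tau_1$, the map $M_\tau$ has an $\varepsilon$-accurate fixed point on a counting automaton with at most $C\tau^{-m}$ states. The positive constants $C$ and $\tau_1$ depend only on $\varepsilon$, $m$ and the constants in (H).*

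*Proof.* Set
$$\beta=\min(\varepsilon,\lambda-\lambda_0),\qquad h_0=\min\Big(\frac1{2\alpha},\frac{\alpha\beta}{8mK^2}\Big).$$
Assume that $\tau\le h_0$ and $C_0\sqrt\tau\le\varepsilon$. Take $L=\lfloor h_0/\tau\rfloor$, so that $h_0/2\le h\le h_0$.

For $|k|\le L$, let $Y_{v,k}\in\mathcal R$ be the image of $P_v$ under the flow of the sorted word $1^{k_1}\cdots m^{k_m}$. Put $\beta_j=\beta e^{-\alpha j\tau/2}$. We claim that
$$\overline X_{v,k}=Y_{v,k}+\beta_{|k|}I\in\mathcal I$$
defines a supersolution.

By (1) and (4), exchanging two adjacent letters of a word changes its flow by at most $4K^2\tau^2$. An appended letter reaches its sorted position after fewer than $L$ exchanges. With $j=|k|<L$, it follows that
$$R_\sigma(\overline X_{v,k})\preceq Y_{v,k+\delta_\sigma}+\big(e^{-\alpha\tau}\beta_j+4K^2\tau h\big)I .$$
Moreover,
$$\beta_{j+1}-e^{-\alpha\tau}\beta_j\ge\beta e^{-\alpha h}\,\frac{\alpha\tau}2\ge\frac{\alpha\beta\tau}4\ge4K^2\tau h .$$
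Thus $R_\sigma(\overline X_{v,k})\preceq Y_{v,k+\delta_\sigma}+\beta_{j+1}I$. This is the required inequality inside a block.

If $j+1=L$, the next state has the form $(v',0)$. By (8), and by (9) if a deletion occurs,
$$\|Y_{v,k+\delta_\sigma}-P_{v'}\|\le(K^2+mK+1)h^2\le2mK^2h^2\le\frac{\alpha\beta h}4\le\beta-\beta_L .$$
Hence $R_\sigma(\overline X_{v,k})\preceq P_{v'}+\beta I=\overline X_{v',0}$, which proves the claim.

Since $V_{\overline X}\le V+\varepsilon|x|^2$, Lemma 2 gives an $\varepsilon$-accurate fixed point below $\overline X$. ∎

For the problems of Corollary 1 and any fixed $\varepsilon\le\varepsilon_0$, the least number of forms is therefore $\Theta(\tau^{-m})$.

**Remark 1.** The family $\overline X$ is explicit and is itself $\varepsilon$-accurate. It can be improved without semidefinite programming, since the algorithm of Humeniuk et al. [10] finds a minimal upper bound below any given upper bound in at most $n$ rank-one steps. Starting from $\overline X$, one obtains a nonincreasing sequence $X^{(r+1)}\in M_\tau(X^{(r)})$ of $\varepsilon$-accurate supersolutions.

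### 4.3. The minimum-trace selection

Let $\sqcup\mathcal Q$ be the upper bound of least trace of a finite family $\mathcal Q$. It is unique, it is a minimal upper bound, and $P\sqcup P'=(P+P'+|P-P'|)/2$ [1, Theorem 1]. It depends continuously on the members of $\mathcal Q$, because the optimal trace is continuous and the minimizer is unique and locally bounded. We also have
$$\|P-Y\|\le r\ \text{ for all }P\in\mathcal Q\quad\Longrightarrow\quad\|\sqcup\mathcal Q-Y\|\le3nr. \tag{10}$$
Indeed, for $P\in\mathcal Q$ the matrix $P+2rI$ is an upper bound, so $\sqcup\mathcal Q-P\succeq0$ has trace at most $2nr$.

Using (10) at every step would amplify errors exponentially in $1/\tau$. With two modes, a maximum principle prevents this. With more modes, we merge forms less aggressively.

**Theorem 4.** *Fix a problem satisfying (H) and $\varepsilon>0$. For all small $\tau$, there is an automaton on which the equations*
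$$X_j=\bigsqcup\{R_\sigma(X_i):i\cdot\sigma=j\} \tag{11}$$
*have an $\varepsilon$-accurate solution. It has $O(\tau^{-2})$ states if $m=2$, and $\exp(O(\log^2(1/\tau)))$ states for any $m$. The implied constants may depend on $n$.*

*Proof.* Take $\beta>0$ with $2\beta\le\min(\varepsilon,\lambda-\lambda_0)$. Let $h_0$ be a small constant, fixed at the end of the proof.

*The automaton.* For $m=2$, we use the counting automaton with $L=\lfloor h_0/\tau\rfloor$. We write $s(w)=k(w)$ for its record of the current incomplete block $w$.

For $m\ge3$, put $b=6n$, and let $L=b^\ell$ be the largest power of $b$ not exceeding $h_0/\tau$. Cut a word $w$ of length less than $L$ into consecutive *pieces* according to the base-$b$ expansion of its length. The lengths of the pieces are nonincreasing powers of $b$, and each power occurs fewer than $b$ times. Let $s(w)$ be the list of count vectors of the pieces. It determines $k(w)$, and together with $\sigma$ it determines $s(w\sigma)$. We may therefore replace the counter $k$ by $s$ in the automaton. There are at most $L^{1+mb\ell}$ such lists.

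In both cases $h_0/(6n)\le h\le h_0$, so the automaton has the stated size.

Give the state $(v,s(w))$ the *level* $(|v|-J)L+|w|$. Each transition raises the level by one modulo $JL$. On level zero, prescribe forms $Z=(Z_v)_{v\in\Gamma^J}$ in the compact convex set
$$\mathcal Z=\{Z:0\preceq Z_v\preceq P_v+\beta I\ \text{ for all } v\}.$$
Equation (11) then determines the other levels in turn, and finally returns new forms $\Phi(Z)$ on level zero.

We argue by induction on the level, assuming that all earlier forms lie in $\mathcal I$. Implied constants are independent of $\tau$, $h$ and $Z$. We first show that, for $|w|<L$,
$$\|X_{v,s(w)}-R_w(X_{v,0})\|\le4K^2h^2, \tag{12}$$
where $0$ denotes the record of the empty word. We omit the index $v$ in the proof of (12).

*Proof of (12) for two modes.* Call $X_{i\cdot\sigma}-R_\sigma(X_i)\succeq0$ the *excess* of a transition. We claim that transitions entering a counter $k\ne0$ have excess of norm at most $4K^2\tau^2|k|$.

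If $k_1k_2=0$, there is one incoming transition and its excess is zero. Otherwise, put $Y=X_{k-\delta_1-\delta_2}$, and write
$$X_{k-\delta_1}=R_2(Y)+N,\qquad X_{k-\delta_2}=R_1(Y)+N',$$
where $N,N'$ are excesses. The difference of the two arguments in (11) is
$$\begin{aligned}&\big[R_1(R_2(Y)+N)-R_1(R_2(Y))\big]-\big[R_2(R_1(Y)+N')-R_2(R_1(Y))\big]\\&\qquad+\big[R_1(R_2(Y))-R_2(R_1(Y))\big].\end{aligned}$$
By Lemma 1 and induction, the first two brackets are positive semidefinite, with norms at most $4K^2\tau^2(|k|-1)$. The norm of a difference of positive semidefinite matrices is at most the larger of their norms. The last bracket has norm at most $4K^2\tau^2$ by (4). The two new excesses are the positive and negative parts of the whole expression, so the claim follows. Summing the excesses along $w$ and using (1) gives (12).

*Proof of (12) for more modes.* Put $r_j=K^2(b^j\tau)^2$, and note that
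$$(b-1)\sum_{i<j}b\,r_i\le r_j. \tag{13}$$
Suppose that $w=w'w''$, where $w''$ is the last piece and has length $b^j$. We claim that
$$\|X_{s(w)}-R_{w''}(X_{s(w')})\|\le b\,r_j .$$
Each transition entering $s(w)$ ends a path from $s(w')$ labelled by a word $\widetilde w$ with $k(\widetilde w)=k(w'')$. Without its last letter, $\widetilde w$ consists of $b-1$ pieces of each length $b^i$ with $i<j$. By induction, (1) and (13), the corresponding argument in (11) is within $r_j$ of $R_{\widetilde w}(X_{s(w')})$. By (4), it is within $2r_j$ of $R_{w''}(X_{s(w')})$. The claim now follows from (10), since $b=6n$. Summing over the pieces of $w$ and using (13) bounds the left side of (12) by $r_\ell=K^2h^2$.

*Return to level zero.* Consider a block ending at a state $(v\omega,0)$ with no deletion. By (8) and (12), all arguments in (11) are within $O(h^2)$ of $R_\omega(X_{v,0})$. By (10), so is $X_{v\omega,0}$. These errors contract by a factor $e^{-\alpha h}$ per block, so their accumulated effect is $O(h)$.

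Write $v=v'v''$ with $|v'|=J$. Then $X_{v,s(w)}$ is within $O(h)$ of $R_w(R_{v''}(Z_{v'}))$, and the latter matrix is at most $R_w(P_v)+\beta I$. For small $h_0$, we obtain
$$0\preceq X_{v,s(w)}\preceq R_w(P_v)+2\beta I. \tag{14}$$
In particular, the new forms lie in $\mathcal I$, which completes the induction.

In the same way, each argument of the upper bound defining $\Phi(Z)_v$ is within $O(h)$ of $R_v(Z_{v'})$ for some $v'\in\Gamma^J$. By (9) and (10), $\|\Phi(Z)_v-P_v\|=O(h)$. For small $h_0$, the continuous map $\Phi$ therefore sends $\mathcal Z$ into itself.

Brouwer's theorem gives a fixed point of $\Phi$, hence a solution of (11). It is $\varepsilon$-accurate by (14) and Lemma 2, once $C_0\sqrt\tau\le\varepsilon$. ∎

### 4.4. Selections that preserve an interval

With a view to global convergence of their iteration, Gaubert and Stott asked for a selection that preserves an order interval and has a finite Lipschitz constant in Thompson's metric [1, Section 4.3]. Even continuity is impossible. The obstruction is the rank-one case of the theory of infima of positive matrices [11].

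**Proposition 1.** *Let $n\ge2$ and $0<\lambda_1<\lambda_2$. No continuous map assigns to each pair in $\{P:\lambda_1I\preceq P\preceq\lambda_2I\}$ a minimal upper bound lying in the same set.*

*Proof.* For a unit vector $x$, put $P_x=\lambda_2I-(\lambda_2-\lambda_1)xx^\top$. Suppose that $P_x,P_y\preceq X\preceq\lambda_2I$. Then $\lambda_2I-X$ is positive semidefinite, and its range lies in $\mathbb Rx\cap\mathbb Ry$. So $X=\lambda_2I$ whenever $x$ and $y$ are not collinear. However, the only minimal upper bound of the pair $(P_x,P_x)$ is $P_x$. Letting $y\to x$ contradicts continuity. ∎

Thompson's metric induces the usual topology on positive definite matrices, so the question has a negative answer.

## 5. CONCLUDING REMARKS

At fixed accuracy, refining the time step of a tropical Kraus scheme costs $\Theta(\tau^{-m})$ forms in the worst case. A better selection cannot remove this cost, but a better automaton removes the exponential growth of De Bruijn automata. The cost comes from requiring the image of every form to be dominated by a single form after every step. The value function itself can be approximated with a number of forms independent of $\tau$.

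The results have some limitations. They are asymptotic in $\tau$, and our constant in Theorem 3 is large: for fixed $m$ and fixed constants in (H), the proof gives $\log C=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. The lower bound extends to graphs in which every state has an outgoing edge for every letter, since one can keep a single such edge. It does not cover general nondeterministic path-complete graphs. Finally, we do not know whether the minimum-trace selection attains the order $\tau^{-m}$ when $m\ge3$, or whether the iteration of [1] converges to the fixed points of Theorem 4.
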